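# The Initial-Value Adjusting Method for Least Squares Problems: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $x(t)$ range over the solutions of a real $n$-dimensional system

$$\frac{dx}{dt}=X(t,x),\qquad a\le t\le b.$$

Given points $a=t_1<\dots<t_N=b$, matrices $L_j$ and vectors $d_j$, we seek the initial value $\eta=x(a)$ which minimizes

$$J(\eta)=\frac12\sum_{j=1}^N\|L_jx(t_j)-d_j\|^2 .$$

Banks and Groome [1] treated this problem by quasilinearization, and Urabe [15] by Newton's method; see also Fujii and Hayashi [7]. Mitsui [11] adapted to it the initial-value adjusting method of Ojika and Kasue [12]. His iteration is the Gauss–Newton method with derivatives replaced by forward differences of a fixed step $\varepsilon$. At a stationary point $\eta^*$ of $J$ where the residual has a Jacobian of full rank, he states three theorems for small $\varepsilon$:

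1. The iteration has a unique fixed point $\hat\eta(\varepsilon)$ near $\eta^*$.
2. It converges to $\hat\eta(\varepsilon)$ from all nearby starting values.
3. $\hat\eta(\varepsilon)-\eta^*=O(\varepsilon)$.

**These statements cannot be proved as printed, because each of them is false under the hypotheses of [11].** We give counterexamples in which $X$ is quadratic and $\eta^*$ is the unique global minimizer. The Hessian of $J$ at $\eta^*$ has the form $H=\mathfrak G+B$, where $\mathfrak G$ is the Gauss–Newton matrix. The argument of [11] concludes that $B=0$, and this is not true in general.

We prove the corrected statements, for $X$ twice continuously differentiable in $x$. Statements 1 and 3 hold if $H$ is nonsingular. All three hold if the spectral radius $\rho$ of $\mathfrak G^{-1}B$ is less than 1, and in particular whenever $B=0$. The condition $\rho<1$ is necessary and sufficient for contraction uniform in $\varepsilon$, which is what the proof in [11] sets out to establish. For $\rho>1$ the fixed point is unstable, and for $\rho=1$ both convergence and divergence occur.

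The proof rests on one observation. A difference quotient is an average of derivatives, so the iteration is a $C^1$ function of $(\eta,\varepsilon)$ jointly, even at $\varepsilon=0$. The implicit function theorem and the mean value inequality then give all three statements. This replaces Lemmas 2–4 of [11], the estimates imported there from [10], and all hypotheses on third derivatives.

The tools are classical. The integral form of a difference quotient is Hadamard's lemma, and the proof of Lemma 1 follows Robbin [14]. The convergence argument is that of Ostrowski's theorem [13, §10.1], and the condition $\rho<1$ is well known for the exact Gauss–Newton method (see [9], [13]). Finite-difference versions were analysed by Brown and Dennis [4] and by Boggs and Dennis [2]. The closest general work we know is that of Gratton, Lawless and Nichols [8] on approximate Jacobians. Other perturbations are treated in [3] and [16]. No result of these papers on Gauss–Newton methods is used below, and we know of no earlier correction of [11].

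Section 1 proves the smoothness of the iteration, and Sections 2 and 3 prove the theorems. The last section contains the counterexamples.

## §1. The Algorithm and Its Smoothness

Put $I=[a,b]$, and let $\mathscr D$ be a relatively open subset of $I\times\mathbf R^n$. We write $\|\cdot\|$ for the Euclidean norm, ${}^tM$ for the transpose of $M$, $E$ for the identity and $e_j$ for the $j$-th unit vector. Let $\mathscr F\eta$ be the solution with initial value $\eta$. Stacking the vectors $L_j\mathscr F\eta(t_j)-d_j$ gives the *residual* $r(\eta)\in\mathbf R^{nN}$, so that $J=\frac12\|r\|^2$.

The *adjusting matrix* $S=S(\eta,\varepsilon)$ has the columns

$$S(\eta,\varepsilon)e_j=\frac{r(\eta+\varepsilon e_j)-r(\eta)}{\varepsilon},\qquad j=1,\dots,n. \tag{1.1}$$

Put

$$\mathscr T(\eta,\varepsilon)={}^tS\,r(\eta),\qquad \mathscr A(\eta,\varepsilon)=\eta-({}^tSS)^{-1}\mathscr T(\eta,\varepsilon). \tag{1.2}$$

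The algorithm of [11] is the iteration

$$\eta_{k+1}=\mathscr A(\eta_k,\varepsilon),\qquad k=0,1,2,\dots. \tag{1.3}$$

As in the analysis there, the differential equation is integrated exactly and no stopping rule is imposed.

We shall use the implicit function theorem in the following form [5, §10.2]. *Let $\Gamma(p,z)$ be a $C^m$ map between Banach spaces, $m\ge1$, defined near a zero $(p_0,z_0)$. If $\Gamma_z(p_0,z_0)$ has a bounded inverse, then near $(p_0,z_0)$ the zeros of $\Gamma$ form the graph of a $C^m$ map $z=z(p)$, defined for all $p$ near $p_0$.*

**Assumption 1.** $X$, $X_x$ and $X_{xx}$ are continuous on $\mathscr D$. The solution $x^*=\mathscr F\eta^*$ exists on $I$, and its graph lies in $\mathscr D$.

The first lemma is the standard smooth dependence on initial values. We include its proof for completeness.

**Lemma 1.** *The residual $r$ is defined and of class $C^2$ near $\eta^*$.*

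*Proof.* For $x$ near $x^*$ in the Banach space $C(I)$ of continuous $\mathbf R^n$-valued functions, put

$$\Gamma(\eta,x)(t)=x(t)-\eta-\int_a^tX(s,x(s))\,ds .$$

This map is $C^2$, since $X$, $X_x$, $X_{xx}$ are uniformly continuous on a compact tube around the graph of $x^*$. At its zero $(\eta^*,x^*)$ we have $\Gamma_x=E-V$, where $Vh(t)=\int_a^tX_x(s,x^*(s))h(s)\,ds$. With $M=\max_s\|X_x(s,x^*(s))\|$, induction gives $\|V^k\|\le M^k(b-a)^k/k!$. Hence $\sum_k V^k$ is a bounded inverse of $E-V$.

By the implicit function theorem and the uniqueness of solutions, $\mathscr F$ is a $C^2$ map into $C(I)$ near $\eta^*$. Finally, $r(\eta)$ is a continuous affine function of $\mathscr F\eta$. □

**Assumption 2.** The matrix $G=r'(\eta^*)$ satisfies ${}^tG\,r(\eta^*)=0$, and $\mathfrak G={}^tGG$ is nonsingular.

Assumptions 1 and 2 follow from those of [11], and they remain in force throughout. The Hessian of $J$ at $\eta^*$ is

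$$H=\mathfrak G+B,\qquad B=\sum_{i=1}^{nN}r_i(\eta^*)\,r_i''(\eta^*), \tag{1.4}$$

where $r_i''$ is the Hessian of the $i$-th component of $r$. Let $\beta={}^t(B_{11},\dots,B_{nn})$ be the diagonal of $B$.

**Lemma 2.** *The maps $S$, $\mathscr T$, $\mathscr A$ extend to $C^1$ maps on a neighbourhood of $(\eta^*,0)$. There the fixed points of $\mathscr A(\cdot,\varepsilon)$ are the zeros of $\mathscr T(\cdot,\varepsilon)$. Moreover,*

$$\mathscr T(\eta^*,0)=0,\qquad \mathscr T_\eta(\eta^*,0)=H,\qquad \mathscr T_\varepsilon(\eta^*,0)=\tfrac12\beta. \tag{1.5}$$

*Proof.* By the fundamental theorem of calculus,

$$S(\eta,\varepsilon)e_j=\int_0^1\partial_jr(\eta+s\varepsilon e_j)\,ds. \tag{1.6}$$

The right side is defined also for $\varepsilon=0$, and it is $C^1$ in $(\eta,\varepsilon)$ because $\partial_jr$ is $C^1$. Since $S(\eta,0)=r'(\eta)$, the matrix ${}^tSS$ equals $\mathfrak G$ at $(\eta^*,0)$ and is invertible nearby. The first two assertions now follow from (1.2).

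The identity $\mathscr T(\eta,0)=\operatorname{grad}J(\eta)$ gives the first two equalities in (1.5). The $\varepsilon$-derivative of (1.6) at $(\eta^*,0)$ is $\frac12\partial_j^2r(\eta^*)$, which gives the third. □

## §2. Existence of the Fixed Point

**Theorem 1.** *Suppose that $H$ is nonsingular. Then there are $\Delta_1,\varepsilon_1>0$ such that, for $|\varepsilon|\le\varepsilon_1$, the map $\mathscr A(\cdot,\varepsilon)$ has exactly one fixed point $\hat\eta(\varepsilon)$ in the ball $\|\eta-\eta^*\|\le\Delta_1$. The function $\hat\eta$ is $C^1$, and $\hat\eta(0)=\eta^*$.*

*Proof.* By Lemma 2, the implicit function theorem applies to $\mathscr T(\eta,\varepsilon)=0$ at $(\eta^*,0)$. □

*Remark.* In [11] the nonsingularity of $H$ is deduced from the claim that the last term of equation (2.26) of that paper vanishes. This term is $B\xi$. Let $\Phi(t)$ be the derivative of $\mathscr F\eta(t)$ with respect to $\eta$ at $\eta^*$. The derivative of $\Phi(t)$ in the direction $\xi$ has the form $\Phi(t)W(t)$, where $W(t)$ is an integral over $[a,t]$. Thus

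$$B\xi=\sum_{j=1}^N{}^tW(t_j)\,v_j,\qquad v_j={}^t\{L_j\Phi(t_j)\}\{L_jx^*(t_j)-d_j\}.$$

Stationarity says that $\sum_jv_j=0$. But $W(t_j)$ depends on $j$ and cannot be taken outside the sum, as is done in [11]. The same step is used there to derive (3.7), on which the convergence theorem rests.

## §3. Convergence and Order of Approximation

Put $K=\mathfrak G^{-1}B$, and let $\rho$ be its spectral radius. We use the norm $\|\xi\|_G=\|G\xi\|$, which comes from the inner product ${}^t\xi\,\mathfrak G\,\zeta$. Since $\mathfrak GK=B$ is symmetric, $K$ is self-adjoint for this inner product. Its eigenvalues are therefore real, and $\|K\|_G=\rho$.

**Lemma 3.** *We have $\mathscr A_\eta(\eta^*,0)=-K$. For every $\theta>0$ there is $\delta>0$ such that*

$$\|\mathscr A(\eta,\varepsilon)-\mathscr A(\zeta,\varepsilon)+K(\eta-\zeta)\|_G\le\theta\,\|\eta-\zeta\|_G \tag{3.1}$$

*whenever $|\varepsilon|$, $\|\eta-\eta^*\|_G$ and $\|\zeta-\eta^*\|_G$ are at most $\delta$.*

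*Proof.* As $\mathscr T(\eta^*,0)=0$, the derivative of the factor $({}^tSS)^{-1}$ in (1.2) contributes nothing at $(\eta^*,0)$. Hence $\mathscr A_\eta(\eta^*,0)=E-\mathfrak G^{-1}H=-K$. By continuity, $\|\mathscr A_\eta+K\|_G\le\theta$ on the stated set if $\delta$ is small. The mean value inequality gives (3.1). □

We can now prove the main theorem.

**Theorem 2.** *Suppose that $\rho<1$. Then $H$ is nonsingular, so that Theorem 1 applies. For each $q\in(\rho,1)$ there are $\Delta_2,\varepsilon_2>0$ with the following property. If $|\varepsilon|\le\varepsilon_2$ and $\|\eta_0-\hat\eta(\varepsilon)\|\le\Delta_2$, then all the iterates (1.3) are defined and*

$$\|\eta_{k+1}-\hat\eta(\varepsilon)\|_G\le q\,\|\eta_k-\hat\eta(\varepsilon)\|_G,\qquad k=0,1,2,\dots. \tag{3.2}$$

*In particular $\eta_k\to\hat\eta(\varepsilon)$.*

*Proof.* The matrix $H=\mathfrak G(E+K)$ is nonsingular because $\rho<1$. Take $\delta$ from Lemma 3 with $\theta=q-\rho$. Choose $\varepsilon_2\le\min(\delta,\varepsilon_1)$ so that $\|\hat\eta-\eta^*\|_G\le\delta/2$ for $|\varepsilon|\le\varepsilon_2$. If $\|\eta-\hat\eta\|_G\le\delta/2$, then (3.1) with $\zeta=\hat\eta$ gives

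$$\|\mathscr A(\eta,\varepsilon)-\hat\eta\|_G\le(\rho+\theta)\|\eta-\hat\eta\|_G=q\,\|\eta-\hat\eta\|_G .$$

So the ball $\|\eta-\hat\eta\|_G\le\delta/2$ is mapped into itself, and (3.2) holds in it. This ball contains the Euclidean ball about $\hat\eta$ of radius $\Delta_2=\delta/(2\|G\|)$. □

**Theorem 3.** *If $H$ is nonsingular, then*

$$\hat\eta(\varepsilon)=\eta^*-\frac{\varepsilon}{2}H^{-1}\beta+o(\varepsilon)\qquad(\varepsilon\to0). \tag{3.3}$$

*In particular $\|\hat\eta(\varepsilon)-\eta^*\|\le\mathrm{const.}\,|\varepsilon|$ for small $\varepsilon$.*

*Proof.* Differentiate $\mathscr T(\hat\eta(\varepsilon),\varepsilon)=0$ at $\varepsilon=0$ and use (1.5). □

When the identity $B=0$ used in [11] does hold, we also recover the sharper estimates stated there.

**Corollary.** *Suppose that $B=0$, as happens if $J(\eta^*)=0$ or if $X$ is affine in $x$. Then Theorems 1–3 apply, and $\hat\eta(\varepsilon)-\eta^*=o(\varepsilon)$. For each $\kappa\in(0,1)$,*

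$$\|\mathscr A(\eta,\varepsilon)-\hat\eta\|\le(1-\kappa)\|\eta-\hat\eta\|$$

*whenever $|\varepsilon|$ and $\|\eta-\hat\eta\|$ are small enough.*

*Proof.* Here $\beta=0$ and $\rho=0$. Use (3.3), and use (3.2) with $q$ small enough to absorb the constants comparing the two norms. □

More generally, (1.4) gives $\rho\le\|\mathfrak G^{-1}\|\,\|r''(\eta^*)\|\sqrt{2J(\eta^*)}$. Thus Theorem 2 applies whenever this bound is less than 1.

The proof of the three theorems is now complete. The following converse shows that the hypothesis of Theorem 2 is the right one.

**Proposition.** (i) *Let $\varepsilon_m\to0$, and let $\hat\eta_m\to\eta^*$ be fixed points of $\mathscr A(\cdot,\varepsilon_m)$. Suppose that, for one norm $|\cdot|$ and one number $q$,*

$$|\mathscr A(\eta,\varepsilon_m)-\hat\eta_m|\le q\,|\eta-\hat\eta_m|$$

*holds near each $\hat\eta_m$. Then $\rho\le q$.*

(ii) *If $\rho>1$, there is $\delta>0$ with the following property. For $|\varepsilon|\le\delta$, every fixed point of $\mathscr A(\cdot,\varepsilon)$ interior to the ball $\|\eta-\eta^*\|_G\le\delta$ is a limit of starting values whose iterates leave this ball.*

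*Proof.* (i) The hypothesis gives $|\mathscr A_\eta(\hat\eta_m,\varepsilon_m)|\le q$ in the induced operator norm. In the limit, $\rho\le|K|\le q$.

(ii) We use the usual cone argument for instability. Let $P$ be the spectral projection of $K$ for the eigenvalues of modulus $\rho$, and put $P'=E-P$. Both are orthogonal projections for the inner product above, and $\sigma=\|KP'\|_G<\rho$. Choose $\theta>0$ with $\rho-2\theta>\max(1,\sigma+2\theta)$, and take $\delta$ from Lemma 3.

Let $\hat\eta$ be the fixed point. Put $u_k=\eta_k-\hat\eta$ and $\psi(u)=\|Pu\|_G-\|P'u\|_G$. As long as $\eta_k$ is in the ball, (3.1) gives $u_{k+1}=-Ku_k+w_k$ with

$$\|w_k\|_G\le\theta\,(\|Pu_k\|_G+\|P'u_k\|_G).$$

Consequently

$$\psi(u_{k+1})\ge(\rho-2\theta)\|Pu_k\|_G-(\sigma+2\theta)\|P'u_k\|_G\ge(\rho-2\theta)\,\psi(u_k).$$

Take $u_0\ne0$ arbitrarily small in the range of $P$. Then $\psi(u_k)$ grows geometrically, so the iterates cannot stay in the ball. □

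*Remark.* Damping restores convergence whenever $H$ is positive definite. In that case the eigenvalues of $E+K=\mathfrak G^{-1}H$ lie in $(0,1+\rho]$. For $0<\omega<2/(1+\rho)$, the map $\eta+\omega\{\mathscr A(\eta,\varepsilon)-\eta\}$ has the same fixed points as $\mathscr A$. It satisfies (3.1) with $\theta$ replaced by $\omega\theta$ and $K$ by $\omega(E+K)-E$. The latter is self-adjoint with spectrum in $(-1,1)$, so the contraction argument of Theorem 2 applies to the damped iteration.

## §4. Counterexamples

In both examples $X$ is a quadratic polynomial in $x$. Hence Assumption 1 of [11] holds, with zero cubic remainder, on the product of $I$ with any ball about the origin. In both, $\eta^*=0$ is the unique global minimizer of $J$, and $G$ has full rank because $L_1=E$. Together with Lemma 1, this verifies Assumption 2 of [11].

**Example 1.** This example resembles the familiar scalar example of Gauss–Newton divergence at a large residual [6, Ch. 6]. For a parameter $c\ge-1$, take

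$$\frac{dx}{dt}=-x^2,\qquad t_1=0,\quad t_2=1,\qquad L_1=L_2=1,\qquad d_1=-c,\quad d_2=c .$$

The solution $\eta/(1+t\eta)$ exists on $[0,1]$ exactly when $\eta>-1$. We have

$$r(\eta)={}^t\Big(\eta+c,\ \frac{\eta}{1+\eta}-c\Big),\qquad 2J=2c^2+2(1+c)z+z^2,\qquad z=\frac{\eta^2}{1+\eta}.$$

So $\eta^*=0$ is the unique minimizer, and $\mathfrak G=2$, $B=2c$, $H=2+2c$, $K=c$. With $s=1/\{(1+\eta)(1+\eta+\varepsilon)\}$,

$$S={}^t(1,s),\qquad \mathscr T=\eta+c+s\Big(\frac{\eta}{1+\eta}-c\Big),\qquad \mathscr A=\eta-\frac{\mathscr T}{1+s^2}. \tag{4.1}$$

(a) *For $c\ge1$, Theorem 2 of [11] fails.* Here $H>0$, so our Theorem 1 provides the fixed point $\hat\eta(\varepsilon)$. We claim that $\mathscr A_\eta(\hat\eta,\varepsilon)<-1$ for all small $\varepsilon>0$.

If $c>1$, this holds because the derivative tends to $-c$ as $\varepsilon\to0$. If $c=1$, put $y=1+\eta$, so that $\mathscr T=y-1/\{y^2(y+\varepsilon)\}$. At the fixed point, $y^3(y+\varepsilon)=1$. Hence $0<y<1$, $s=y^2$ and $\mathscr T_\eta=3+y^4$, and

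$$\mathscr A_\eta=1-\frac{3+y^4}{1+y^4}=-\frac{2}{1+y^4}<-1 .$$

Thus $\mathscr A$ strictly increases every small nonzero distance from $\hat\eta$. A sequence of iterates can therefore converge to $\hat\eta$ only by reaching it in finitely many steps. Since $\mathscr A(\cdot,\varepsilon)$ is a nonconstant rational function, each point has finitely many preimages. It follows that *only countably many starting values lead to $\hat\eta$*.

In addition, (3.3) gives $\hat\eta'(0)=-c/(2+2c)\neq0$. So the estimate $o(\varepsilon)$ in the last remark of [11, §3] also fails.

(b) *For $c=-1$, Theorem 3 of [11] fails.* Now $H=0$, and (4.1) becomes

$$\mathscr T=\frac{1-\eta}{1+\eta+\varepsilon}\,\{g(\eta)-\varepsilon\},\qquad g(\eta)=\frac{\eta^3(2+\eta)}{(1-\eta)(1+\eta)^2}.$$

Since $g(0)=0$ and $g'(\eta)=6\eta^2+O(\eta^3)$, there is exactly one fixed point near $0$. It satisfies

$$\hat\eta(\varepsilon)\sim(\varepsilon/2)^{1/3},$$

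which is not $O(\varepsilon)$. For small $\varepsilon\ne0$ the number $\mathscr T_\eta(\hat\eta,\varepsilon)$ is small and positive. Hence $0<\mathscr A_\eta(\hat\eta,\varepsilon)<1$, and the iteration converges locally. The cases $c=1$ and $c=-1$ show that both behaviours occur when $\rho=1$.

**Example 2.** *The uniqueness in Theorem 1 of [11] fails.* Take $n=3$ and

$$\frac{dx_1}{dt}=\frac{dx_2}{dt}=0,\qquad \frac{dx_3}{dt}=x_1x_2+2t\,x_1^2,\qquad -1\le t\le1,$$

with $(t_1,t_2,t_3)=(-1,0,1)$, $L_j=E$ and $d_j={}^t(0,0,\frac32t_j)$. For $\eta={}^t(u,v,w)$ the solution is

$$x_1=u,\qquad x_2=v,\qquad x_3=w+(t+1)uv+(t^2-1)u^2.$$

Putting $m=w+uv-\frac13u^2$, we have

$$x_3(t)-\tfrac32t=m+(uv-\tfrac32)\,t+u^2\,(t^2-\tfrac23).$$

The functions $1$, $t$, $t^2-\frac23$ are orthogonal on $\{-1,0,1\}$, with squared norms $3$, $2$, $\frac23$. Hence

$$2J=\tfrac92+3(u-v)^2+2u^2v^2+\tfrac23u^4+3m^2 .$$

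So $\eta^*=0$ is the unique minimizer, and $H$ is singular.

The difference quotients of $x_3(t)$ with respect to $u$, $v$, $w$ are

$$(t+1)v+(t^2-1)(2u+\varepsilon),\qquad (t+1)u,\qquad 1 .$$

Therefore $\mathscr T_3=3m$, and when $m=0$,

$$\mathscr T_1=3(u-v)+2uv^2+\tfrac23u^2(2u+\varepsilon),\qquad \mathscr T_2=3(v-u)+2u^2v .$$

The equation $\mathscr T_2=0$ gives $v=\mu u$ with $\mu=3/(3+2u^2)$. The remaining equation is

$$\mathscr T_1+\mathscr T_2=\tfrac23u^2\,\{\varepsilon+2u+3\mu(1+\mu)u\}=0 .$$

The expression in braces is $\varepsilon+8u+O(u^3)$. For every small $\varepsilon\ne0$ there are thus two distinct fixed points, one with $u=0$ and one with $u=-\varepsilon/8+O(\varepsilon^3)$. Both tend to $\eta^*$ as $\varepsilon\to0$, so uniqueness holds in no fixed ball about $\eta^*$.
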